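# One Moment Suffices for the Poisson Test of Frequent Itemsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirsch, Mitzenmacher, Pietracaprina, Pucci, Upfal and Vandin assess the number of frequent $k$-itemsets in a dataset against a Poisson law. They justify this by requiring two Chen–Stein error terms to be small. The first involves only marginal probabilities. The second measures how overlapping itemsets cluster, and it can be very large when the first is small. We show that the second term can be dropped, for every $k$ and for arbitrary item frequencies. If the mean is bounded, the first term tends to zero, and the gap between the support threshold and the number of transactions grows, then the count is asymptotically Poisson. Its parameter, however, may be any fraction of its mean. For larger means the Poisson law can fail, but the test remains conservative as long as the mean is subpolynomial in the relevant parameters. Both error bounds have optimal order.

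## 1 Introduction

Purely random data contain frequent itemsets, so a large output from a mining algorithm need not indicate any structure. Kirsch et al. [9] proposed to count the $k$-itemsets above a support threshold and to compare the count with its distribution in a dataset of independent items. They approximate that distribution by a Poisson law with the same mean.

The obstacle to this approximation is clustering. If one item happens to occur unusually often, all itemsets containing it become more likely to be frequent. In [9] clustering is excluded by bounding a sum of joint probabilities, estimated by simulation, and the threshold is raised until this sum is small.

We ask whether that precaution is needed. *If no single item accounts for much of the expected count, can frequent itemsets form clusters that invalidate the test?* Within limits that we determine, they cannot.

### 1.1 The model

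We use the null model of [9]. There are $t$ transactions and $n$ items with given frequencies $f_1,\dots,f_n\in(0,1]$. Item $i$ belongs to each transaction with probability $f_i$, and all these choices are independent. The *support* $S_A$ of an itemset $A$ is the number of transactions containing it. Its law is $\mathrm{Bin}(t,f_A)$, where $f_A=\prod_{i\in A}f_i$.

Fix integers $2\le k\le n$ and $1\le s\le t$. For a $k$-itemset $X$, let $Z_X$ indicate that $X$ is *frequent*, meaning $S_X\ge s$. Put
$$p_X=\mathbf E Z_X,\qquad Q=\sum_X Z_X,\qquad \lambda=\mathbf E Q .$$
The variable $Q$ is called $\hat Q_{k,s}$ in [9].

### 1.2 The Poisson test

The test assigns to an observed count $q$ the $p$-value $\Pr(\mathrm{Po}(\lambda)\ge q)$. In [9] it is used at thresholds where $b_1+b_2$ is small, with
$$b_1=\sum_{X\cap X'\ne\emptyset}p_Xp_{X'},\qquad b_2=\sum_{X\cap X'\ne\emptyset,\ X\ne X'}\mathbf E[Z_XZ_{X'}].$$
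Let $\mu_i=\sum_{X\ni i}p_X$ be the expected number of frequent $k$-itemsets containing item $i$. Then
$$\max_i\mu_i^2\le b_1\le\sum_i\mu_i^2\le kb_1. \tag{1}$$
Thus, for bounded $\lambda$, the term $b_1$ is small exactly when every $\mu_i$ is small.

### 1.3 Our Results

Let
$$N=\min\{1/b_1,\ t-s\},$$
and assume $N\ge2$. Throughout, $C$ denotes constants depending only on $k$, and logarithms are natural. We assume nothing about $b_2$, the frequencies, or the relative sizes of $n$, $t$ and $s$.

Our first result (Theorem 2) gives an explicit $\lambda^*\le\lambda$ with
$$d_{TV}\big(Q,\mathrm{Po}(\lambda^*)\big)\le \frac{C(1+\lambda)}{\sqrt{\log N}} .$$
Our second result (Theorem 3) concerns the test itself, which uses $\lambda$. For every $q$,
$$\Pr(Q\ge q)\le\Pr(\mathrm{Po}(\lambda)\ge q)+C\sqrt{\frac{\log(2+\lambda)}{\log N}} .$$

So the count is asymptotically Poisson when $\lambda=o(\sqrt{\log N})$, and the test is asymptotically conservative when $\lambda\le N^{o(1)}$. Theorem 4 shows that both ranges and both rates are optimal, already for $k=2$. It also shows that $\lambda^*/\lambda$ can tend to any number in $(0,1)$. In those cases $Q$ is far from $\mathrm{Po}(\lambda)$, so no bound on that distance could establish the validity of the test.

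The mechanism is as follows. Conditioning on $X$ being frequent raises the support of a subset $A\subset X$, but does not determine it precisely. The remaining fluctuation spreads the expected number of frequent supersets of $A$ over many orders of magnitude. This number is therefore rarely near one. When it is tiny, $X$ occurs alone. When it is huge, the event contributes to the mean but almost never happens.

### 1.4 Related Work

The analytic Poisson theorems in [9] treat bounded $s$, polynomially bounded $t$, and equal or identically distributed frequencies. They use the two-moment form of the Chen–Stein method [1].

The closest work is that of Rodionov and Zhukovskii [12] on the largest numbers of common neighbours of $k$ vertices in $G(n,p)$. This is the graph analogue of our model with equal frequencies and $t\approx n$. They obtain the same limits as for independent variables when $np^k\gg\log^3n$ and $1-p\gg\sqrt{\log\log n/\log n}$, although the second moment may diverge. Their idea of discarding $k$-sets that have a subset of unusually large support is the starting point of Section 2.1. Isaev et al. [7] simplified their argument and allowed $k$ to grow. In these results the truncation removes a negligible part of the mean. With unequal frequencies it can remove any fraction, so a different argument is needed.

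Heiny et al. [6] study the maximum of the Gaussian field used in Section 4 when its entries are identically distributed, including the breakdown of the Gumbel law near the additive case. A Poisson limit with reduced intensity also occurs in borderline cases of the generalized random energy model [3].

Our key estimate improves Markov's inequality by the square root of a logarithm. This is the phenomenon of Talagrand's convolution conjecture [13], now established in Gaussian space [4, 10] and for tensor powers of irreducible finite-state semigroups (see [11] and its references). Gozlan et al. [5] proved a version for the $M/M/\infty$ queue by bounding the transition kernel pointwise, and Lemma 2 is in the same spirit. We need an estimate for binomial thinning that is uniform in all parameters. Such an estimate can fail near the ends of the range of the support, which we treat separately.

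### 1.5 Organization of the Paper

Section 2 proves the Poisson approximation, and Section 3 proves that the test is conservative. Section 4 gives matching examples. Section 5 concludes.

## 2 Poisson Approximation Result

Consider finitely many indicators $Z_x$ with means $p_x$. Suppose each $x$ has a neighborhood $I(x)\ni x$ such that $Z_x$ is independent of $(Z_{x'})_{x'\notin I(x)}$. Put
$$W=\sum_xZ_x,\qquad b(W)=\sum_x\sum_{x'\in I(x)}p_xp_{x'}+\sum_x\sum_{x'\in I(x)\setminus\{x\}}\mathbf E[Z_xZ_{x'}].$$

**Theorem 1** (Chen–Stein; [2, Theorem 1.A])**.** *We have $d_{TV}(W,\mathrm{Po}(\mathbf EW))\le b(W)\min\{1,1/\mathbf EW\}$.*

We apply this to a truncation of $Q$ to obtain our first result.

**Theorem 2.** *There is a $\lambda^*\in[0,\lambda]$ such that*
$$d_{TV}\big(Q,\mathrm{Po}(\lambda^*)\big)\le \frac{C(1+\lambda)}{\sqrt{\log N}} .$$
*The same bound holds for the probability that two distinct frequent $k$-itemsets share an item.*

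In Sections 2 and 3 we assume that $N$ is large in terms of $k$ and that $\lambda\le N^{1/4}$. Otherwise Theorems 2 and 3 are trivial for large $C$. We write
$$h_f(m)=\Pr(\mathrm{Bin}(m,f)\ge s),\qquad J=\lfloor \tfrac14\log N\rfloor,\qquad y_0=N^{-1/(5k)} .$$
We also use the fact that an integer mean of a binomial variable is a median [8]:
$$\Pr(\mathrm{Bin}(u,r/u)\ge r)\ge\tfrac12 . \tag{2}$$

### 2.1 Truncating the count

Order the items so that $f_1\ge\dots\ge f_n$. By (1), every $p_X$ is at most $N^{-1/2}$, so (2) gives $f_X<s/t$. For $i\ge k$ we have $f_i^k\le f_1\cdots f_k<s/t$, and hence
$$1-f_i\ge\frac{t-s}{kt}\qquad(i\ge k). \tag{3}$$

We set the first $k-1$ items aside. Let $\mathcal X$ consist of the $k$-subsets of $\{k,\dots,n\}$, and let $\mathcal A$ consist of its subsets of sizes $1,\dots,k-1$. For $A\in\mathcal A$ define
$$d_A(m)=\sum_{X\in\mathcal X,\ X\supset A}h_{f_{X\setminus A}}(m),\qquad D_A=d_A(S_A).$$
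Thus $D_A$ is the expected number of frequent supersets of $A$ in $\mathcal X$, given all occurrences of the items of $A$. The function $d_A$ is nondecreasing, and
$$\mathbf ED_A\le N^{-1/2},\qquad \sum_A\mathbf ED_A\le2^k\lambda. \tag{4}$$
For $y>0$ put
$$\nu(y)=\sum_A\Pr(D_A>y),\qquad G(y)=\sum_A\mathbf E(D_A-y)_+=\int_y^\infty\nu(x)\,dx,$$
$$H(y)=\sum_A\mathbf E\min\{1,D_A^2/y^2\}=\frac2{y^2}\int_0^yx\,\nu(x)\,dx .$$
Note that $G(y)+y\nu(y)=\sum_A\mathbf E[D_A;D_A>y]\le2^k\lambda$.

Let $Q_y$ count the frequent $X\in\mathcal X$ such that $D_A\le y$ for every nonempty proper subset $A$ of $X$. The indicator that $X$ is counted depends only on the items of $X$. We may therefore take its neighborhood to be the itemsets meeting $X$. We have
$$\Pr(Q\ne Q_y)\le kN^{-1/2}+H(y), \tag{5}$$
$$b(Q_y)\le N^{-1}+y^2H(y), \tag{6}$$
$$\lambda-\mathbf EQ_y\ge2^{-k}G(y). \tag{7}$$

For (5), observe that $Q=Q_y$ unless a frequent itemset contains one of the first $k-1$ items or some $D_A$ exceeds $y$.

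For (6), if $X\cap X'=A$, then $Z_X$ and $Z_{X'}$ are conditionally independent given the items of $A$. The joint probabilities of such pairs thus contribute at most $\mathbf E[D_A^2;D_A\le y]$.

For (7), the sum $\sum_A\mathbf E[D_A;D_A>y]$ is the expected number of pairs $A\subset X$ with $X\in\mathcal X$ frequent and $D_A>y$. Each such $X$ is omitted from $Q_y$ and lies in fewer than $2^k$ pairs.

Markov's inequality gives only $H(1)\le C\lambda$. The next two subsections improve on this.

### 2.2 An inequality for binomial thinning

For $V\sim\mathrm{Bin}(u,p)$ and an integer $r$, de Moivre's identity states that
$$\mathbf E[V-up;\,V\ge r]=r(1-p)\Pr(V=r). \tag{8}$$

**Lemma 1.** *Let $V\sim\mathrm{Bin}(u,p)$, let $0\le r\le u$ be an integer, and suppose that $\Lambda=\min\{\max\{r,up\},\,u-r\}$ is positive. For every $\ell\ge1$,*
$$\Pr(V=r)\le\frac4{\sqrt\Lambda}\Big(\sqrt\ell\,\Pr(V\ge r)+e^{-\ell}\Big).$$

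*Proof.* First let $r\ge up$, and put $v=r(1-p)$. Then $v\ge\operatorname{Var}V$ and $v\ge r(u-r)/u\ge\Lambda/2$. The claim is trivial if $\ell>v$.

Otherwise take $\theta=\sqrt{\ell/v}\le1$ and $x=2\sqrt{\ell v}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbf Ee^{\theta(V-up)}\le e^{\theta^2v}=e^\ell$. Using (8) and $z\le x+\theta^{-1}e^{\theta(z-x)}$, we get
$$v\Pr(V=r)\le2\sqrt{\ell v}\,\Pr(V\ge r)+\sqrt v\,e^{-\ell},$$
which suffices.

Now let $r<up$. Then $\Pr(V\ge r)\ge1/2$ by (2), so it is enough to show $\Pr(V=r)\le2/\sqrt\Lambda$. If $r<up/2$, Chebyshev's inequality bounds this probability by $\min\{1,4/(up)\}\le2/\sqrt\Lambda$. If $r\ge up/2$, Stirling's formula gives
$$\Pr(V=r)\le\Pr(\mathrm{Bin}(u,r/u)=r)\le\sqrt{\frac u{r(u-r)}}\le\frac2{\sqrt\Lambda}.\qquad\square$$

**Lemma 2.** *Let $M\sim\mathrm{Bin}(t,a)$ and, given $M$, let $S\sim\mathrm{Bin}(M,f)$, where $1-f\ge(t-s)/(kt)$. Let $m$ be an integer with $s+J\le m\le t-J$ and $0<\Pr(M\ge m)\le e^{-J}$. For every $\ell\ge1$,*
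$$h_f(m)\Pr(M\ge m)\le\frac C{\sqrt J}\Big(\sqrt\ell\,\Pr(S\ge s,\,M\ge m)+e^{-\ell}\Pr(S\ge s)\Big).$$

*Proof.* Given $M=m$, the variable $m-S$ is binomial with mean
$$m(1-f)\ge\frac{m(t-s)}{kt}\ge\frac{m-s}k .$$
Its point probabilities are therefore nondecreasing on $\{0,\dots,r\}$, where $r=\lfloor(m-s)/k\rfloor\ge J/(2k)$. So it is no more likely to lie in $[0,r/2)$ than in $(r/2,r]$. Consequently
$$h_f(m)\Pr(M=m)\le2\sum_{s\le j\le m-J/(4k)}\Pr(S=j)\Pr(M=m\mid S=j). \tag{9}$$

Given $S=j$, the variable $M-j$ has law $\mathrm{Bin}(t-j,a')$, where $a'=a(1-f)/(1-af)$. Lemma 1 applies to it at the point $m-j$, with
$$\Lambda_j=\min\big\{\max\{m-j,(t-j)a'\},\ t-m\big\}.$$
Let $R=\Pr(M\ge m)/\Pr(M=m)$. We claim that
$$R/\sqrt{\Lambda_j}\le C/\sqrt J \tag{10}$$
for every $j$ in (9). The lemma then follows by multiplying (9) by $R$ and applying Lemma 1 to each term.

By (2) we have $m>ta$, and (8) gives $R\le m(1-a)/(m-ta)$. If $m\ge2ta$ or $t-m\le t(1-a)/2$, then $R\le2$. Since $\Lambda_j\ge J/(4k)$, this proves (10) in those cases.

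Suppose instead that $m<2ta$ and $t-m>t(1-a)/2$. Put $\sigma^2=ta(1-a)$, and let $\bar\Phi$ be the standard normal tail. For integers $ta<m<t$, the inequality of Zubkov and Serov [15] states that
$$\Pr(M\ge m)\ge\bar\Phi\big(\sqrt{2t\,\mathrm{KL}(m/t\,\|\,a)}\big),$$
where KL is the relative entropy between Bernoulli laws. We have $t\,\mathrm{KL}(m/t\,\|\,a)\le(m-ta)^2/\sigma^2$, and $\bar\Phi(x)\ge e^{-x^2}/4$ for $x\ge0$. The hypothesis on $\Pr(M\ge m)$ therefore gives $m-ta\ge\sigma\sqrt J/2$, so $R\le4\sigma/\sqrt J$.

Moreover, $1-a<2(t-s)/t\le2k(1-f)$. Hence $1-af\le3k(1-f)$ and $a'\ge a/(3k)$. It follows that $\Lambda_j\ge(t-m)a'\ge\sigma^2/(6k)$, which proves (10). $\square$

### 2.3 Supports close to $s$ or to $t$

Lemma 2 excludes values of $m$ near $s$ and $t$. We show that these could matter only if $\lambda$ were large.

For any $x_1\ge\dots\ge x_n\ge0$,
$$\sum_{i\ge k}x_i\le k\Big(\sum_{|X|=k}\ \prod_{i\in X}x_i\Big)^{1/k}. \tag{11}$$
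To see this, split $\{1,\dots,n\}$ into residue classes modulo $k$. By monotonicity each class has sum at least $\frac1k\sum_{i\ge k}x_i$. The product of the class sums is at most the sum over $X$.

**Lemma 3.** *(i) Every $A\in\mathcal A$ satisfies $d_A(s+J)\le y_0$. (ii) We have $\sum_{A\in\mathcal A}\Pr(S_A\ge t-J)\le N^{-2}$.*

*Proof.* (i) Decomposing according to the time of the $s$-th success gives
$$h_f(s+r)=f^sP_r(1-f),\qquad P_r(g)=\sum_{j=0}^r\binom{s+j-1}jg^j .$$
Let $L=\lfloor N\rfloor\le t-s$. Take any $k$-itemset $X$, not necessarily in $\mathcal X$, and put $g=1-f_X$. Then $g\ge(t-s)/t\ge L/(s+L)$, so (2) yields
$$P_L(g)\ge\tfrac12(1+L/s)^s .$$
Also $P_J(g)\le\binom{s+J}J\le(1+J)^s$ and $P_J(g)\le(1+sg)^J$. For large $N$ we deduce that $P_L(g)\ge N^{1/2}P_J(g)^k$, in three cases.

- If $s\le L^{1/4}$, then $P_L(g)/P_J(g)^k\ge\frac12\big(L^{3/4}(1+J)^{-k}\big)^s$.
- If $s>L^{1/4}$ and $sg\le L^2$, then $P_L(g)\ge2^{L^{1/4}-1}$, while $P_J(g)^k\le(1+L^2)^{kJ}$.
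- If $sg>L^2$, the last term of $P_L(g)$ is at least $(sg/L)^L\ge(sg)^{L/2}$, while $P_J(g)^k\le(sg)^{2kJ}$.

Put $x_i=h_{f_i}(s+J)$. Then
$$\prod_{i\in X}x_i\le f_X^sP_J(g)^k\le N^{-1/2}h_{f_X}(s+L)\le N^{-1/2}p_X .$$
By (11), $\sum_{i\ge k}x_i\le kN^{-1/(4k)}\le y_0$. An itemset $B$ can occur $s$ times in $s+J$ transactions only if each of its items does, so $h_{f_B}(s+J)\le\prod_{i\in B}x_i$. Therefore $d_A(s+J)\le y_0^{k-|A|}\le y_0$.

(ii) Let $F_i$ count the transactions missing item $i$. Put $u=\lfloor(t-s)/k\rfloor$, and now let $x_i=\Pr(F_i\le u)$. Then $\prod_{i\in X}x_i\le p_X$, so (11) gives $\sum_{i\ge k}x_i\le kN$.

For $i\ge k$, (3) gives $\mathbf EF_i\ge u$. Hence $\Pr(F_i=j)\ge2\Pr(F_i=j-1)$ for $1\le j\le u/2$. Since $u\ge N/k-1$,
$$\sum_{i\ge k}\Pr(F_i\le J)\le2^{2+J-u/2}\,kN\le N^{-3}.$$
The event $S_A\ge t-J$ requires $F_i\le J$ for all $i\in A$. By independence, the sum in (ii) is at most $\sum_{j\ge1}N^{-3j}\le N^{-2}$. $\square$

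### 2.4 Proof of the approximation

**Lemma 4.** *For $y_0\le y\le N$ and $\ell\ge1$,*
$$y\nu(y)\le\frac C{\sqrt{\log N}}\Big(\sqrt\ell\,\big(G(y)+y\nu(y)\big)+e^{-\ell}\lambda+1\Big).$$

*Proof.* Fix $A$ with $\Pr(D_A>y)>0$, and let $m$ be the least integer with $d_A(m)>y$. Then $\{D_A>y\}=\{S_A\ge m\}$. By (4), this event has probability at most $N^{-1/2}/y_0\le e^{-J}$. Lemma 3(i) gives $m>s+J$.

If $m\le t-J$, apply Lemma 2 with $a=f_A$ and $f=f_{X\setminus A}$, as (3) permits. Summing over the supersets $X\in\mathcal X$ of $A$ gives
$$y\Pr(D_A>y)\le d_A(m)\Pr(S_A\ge m)\le\frac C{\sqrt J}\Big(\sqrt\ell\,\mathbf E[D_A;D_A>y]+e^{-\ell}\,\mathbf ED_A\Big).$$
Now sum over these $A$ and use (4). By Lemma 3(ii), the sets $A$ with $m>t-J$ contribute at most $yN^{-2}\le1/N$. $\square$

*Proof of Theorem 2.* We always have $y\nu(y)\le2^k\lambda$. For $y_0\le y\le1$, Lemma 4 with $\ell=1$ improves this to $C(1+\lambda)/\sqrt{\log N}$. Integrating,
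$$H(1)\le2^{k+1}\lambda y_0+\frac{C(1+\lambda)}{\sqrt{\log N}}\le\frac{C(1+\lambda)}{\sqrt{\log N}}.$$
Take $\lambda^*=\mathbf EQ_1$. The first assertion follows from (5), (6) and Theorem 1. The probability that two frequent itemsets overlap is at most $\Pr(Q\ne Q_1)+b(Q_1)$, which gives the second. $\square$

## 3 A Test Based on First Moments

When $\lambda$ is large, clusters can occur. We show that the resulting fluctuations are outweighed by the part of the mean that is almost never realized.

### 3.1 A one-sided Chen–Stein bound

**Lemma 5.** *In the setting of Theorem 1, suppose $\mathbf EW=\lambda-w$ with $w\ge0$. There is an absolute constant $C$ such that, for every $q$,*
$$\Pr(W\ge q)\le\Pr(\mathrm{Po}(\lambda)\ge q)+\frac{C\,b(W)}{1+\lambda+w^2}.$$

*Proof.* Adding $j$ independent indicators of mean $w/(2j)$ increases $W$, halves $w$, and adds $w^2/(4j)$ to $b(W)$. Since $j$ can be arbitrarily large, we may assume $w\le\lambda/2$.

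Write $b=b(W)$, $U\sim\mathrm{Po}(\lambda)$ and $U'\sim\mathrm{Po}(\lambda-w)$. Theorem 1 gives $d_{TV}(W,U')\le3b/(1+\lambda)$. Let $K$ be a large absolute constant. If $w^2\le K(1+\lambda)$, we are done, because $U$ stochastically dominates $U'$. So assume $w^2>K(1+\lambda)$ and $q>0$.

*Case 1: $q\le\lambda-w/2$.* The likelihood ratio of $U$ to $U'$ is increasing, so $\Pr(U<q)/\Pr(U'<q)$ is nondecreasing in $q$. Chebyshev's inequality at $\lambda-w/2$ bounds this ratio by $\eta=8\lambda/w^2\le1$. Hence
$$\Pr(U<q)-\Pr(W<q)\le\eta\big(\Pr(U'<q)-\Pr(W<q)\big)\le24b/w^2 .$$

*Case 2: $q>\lambda-w/2$.* Put $q'=q-w/4$ and $\varphi(x)=16(x-q')_+^2/w^2$. Then $\varphi\ge\mathbf 1_{[q,\infty)}$, and $0\le\Delta^2\varphi\le32/w^2$, where $\Delta$ is the forward difference.

Replace the $Z_x$, one at a time, by independent variables $U_x\sim\mathrm{Po}(p_x)$. At the step for $x$, write the sum of the other terms as $R=R_0+R_1$, where $R_1$ consists of the neighbors of $x$ not yet replaced. Since $R_0$ is independent of $Z_x$,
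$$\mathbf E[\varphi(R+Z_x)-\varphi(R)]\le p_x\,\mathbf E\Delta\varphi(R_0)+32\,\mathbf E[Z_xR_1]/w^2 .$$
By convexity, $\mathbf E[\varphi(R+U_x)-\varphi(R)]\ge p_x\,\mathbf E\Delta\varphi(R_0)$. Summing over $x$ gives
$$\Pr(W\ge q)\le\mathbf E\varphi(W)\le\mathbf E\varphi(U')+32b/w^2 .$$

Beyond $q'$, successive point probabilities of $U'$ have ratio at most $(\lambda-w)/(\lambda-3w/4)$. So, given $U'\ge q'$, the overshoot $U'-q'$ is dominated by a geometric variable on $\{1,2,\dots\}$ with mean $1+4\lambda/w$. Its second moment is at most $2(1+4\lambda/w)^2\le w^2/32$, for large $K$. Therefore
$$\mathbf E\varphi(U')\le\tfrac12\Pr(U'\ge q')\le\Pr(\mathrm{Po}(w)\ge w/4)\Pr(U'\ge q')\le\Pr(U\ge q).\qquad\square$$

### 3.2 Validity of the test

**Theorem 3.** *For every $q$,*
$$\Pr(Q\ge q)\le\Pr(\mathrm{Po}(\lambda)\ge q)+C\sqrt{\frac{\log(2+\lambda)}{\log N}} .$$

*Proof.* Apply Lemma 4 with $\ell=\log(e+\lambda)$. For a suitable $\gamma=C\sqrt{\ell/\log N}$ it gives $y\nu(y)\le\frac\gamma2(G(y)+y\nu(y)+1)$. We may assume $\gamma\le1/2$, and then
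$$y\nu(y)\le\gamma\,(G(y)+1)\qquad(y_0\le y\le N). \tag{12}$$
The function $G$ is absolutely continuous with $G'=-\nu$ almost everywhere. So (12) says that $y^\gamma(G(y)+1)$ is nondecreasing on $[y_0,N]$. This is Karamata's argument for slow variation.

Let $y_*$ be the least $y\ge\sqrt{1+\lambda}$ with $G(y)\le y$. By (4), $y_*\le2^k(1+\lambda)\le N$. For $y_0\le y\le y_*$ we obtain
$$y\nu(y)\le\gamma\,(y_*/y)^\gamma\,(G(y_*)+1)\le2\gamma\,y_*\sqrt{y_*/y}.$$
Integrating, and using $y\nu(y)\le2^k\lambda$ below $y_0$, gives
$$H(y_*)\le2^{k+1}y_0+8\gamma\le C\gamma .$$

Put $w=\lambda-\mathbf EQ_{y_*}$. Either $y_*^2=1+\lambda$, or $G(y_*)=y_*$ and then $w\ge2^{-k}y_*$ by (7). In both cases $y_*^2\le4^k(1+\lambda+w^2)$. Lemma 5 and (6) now give
$$\Pr(Q_{y_*}\ge q)\le\Pr(\mathrm{Po}(\lambda)\ge q)+C\big(N^{-1}+H(y_*)\big).$$
The theorem follows from (5). $\square$

This yields a choice of support threshold that needs no joint probabilities and no simulation.

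> **Procedure 1.** *Input:* a dataset, the null frequencies, $k$, a level $\alpha$ and a tolerance $\varepsilon$.
>
> 1. For each $s$, compute $\lambda$, $b_1$ and $N$ from the binomial tails $p_X$.
> 2. Choose the least $s$ with $N\ge2$ and $\log(2+\lambda)\le\varepsilon^2\log N$. If there is none, do not reject.
> 3. Let $q$ be the number of $k$-itemsets with support at least $s$ in the dataset.
> 4. Reject the null model if $\Pr(\mathrm{Po}(\lambda)\ge q)\le\alpha$.

The rejection region is an upper tail of $Q$. By Theorem 3, its probability under the null model is at most $\alpha+C\varepsilon$.

## 4 Sharpness of the Results

The term $t-s$ cannot be removed from the definition of $N$. Take $s=t$, all $f_i=1/2$, and $n=2^t$. Then $b_1\to0$ and $\lambda\to1/k!$, but $Q$ converges in law to $\binom Uk$ with $U\sim\mathrm{Po}(1)$. This has a heavier tail than every Poisson law.

We now show that the dependence on $N$ and $\lambda$ is also correct.

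**Theorem 4.** *For $k=2$, each of the following holds along some sequence of models with $N\to\infty$.*

*(a) For any given $\theta\in(0,1)$: $\lambda\to1$, $b_2\ge N^{1/2-o(1)}$, and $Q$ converges in law to $\mathrm{Po}(\theta)$. The distance from $Q$ to every Poisson law is at least $c_\theta/\sqrt{\log N}$, where $c_\theta>0$.*

*(b) For any given $0<\varepsilon\le10^{-3}$: $\lambda\le N^{4\varepsilon^2}$, and there are thresholds $q$ with $\Pr(\mathrm{Po}(\lambda)\ge q)\to0$ but $\Pr(Q\ge q)\ge\varepsilon$.*

*(c) $\lambda=\Theta(\sqrt{\log N})$, and the distance from $Q$ to the set of Poisson laws is bounded away from zero.*

*Proof.* **A Gaussian limit.** Fix $n$, a number $f\in(0,1)$ and reals $u_i$. Put $f_i=f-u_i\sqrt{f(1-f)/t}$ and $s=\lceil tf^2\rceil$. The centered item indicators in a transaction and their pairwise products are uncorrelated. By the central limit theorem, as $t\to\infty$ the joint law of the $Z_{\{i,j\}}$ converges to that of the indicators of
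$$\xi_i+\xi_j+\rho\,\eta_{ij}\ge u_i+u_j,\qquad\rho=\sqrt{(1-f)/f}, \tag{13}$$
where all $\xi_i$ and $\eta_{ij}$ are independent standard normal variables. The law of $Q$ and the values of $\lambda,b_1,b_2$ converge as well, and $t-s\to\infty$. By a diagonal argument it suffices to give examples in model (13), with $N=1/b_1$. Letting $f\to1$ also allows $\rho=0$.

**The construction for (a) and (b).** Take $\rho=1$ and let $z\to\infty$. Set

- $v=z+c$ and $\lambda_0=1$ in (a), where $1-\bar\Phi(c\sqrt{3/2})=\theta$;
- $v=(1+\varepsilon)z$ and $\lambda_0=e^{2\varepsilon^2z^2}$ in (b).

Use $n_1=\lceil1/\bar\Phi(v)\rceil$ items of type 1, with $u_i=5z/4$. Use $n_2=\lceil\lambda_0/(n_1\bar\Phi(\sqrt3z))\rceil$ items of type 2, with $u_i=7z/4$. For large $z$ we have $n_1\le e^{0.502z^2}$ and $e^{0.99z^2}\le n_2\le e^{1.002z^2}$.

The expected number of frequent pairs of equal type is at most
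$$n_1^2e^{-25z^2/24}+n_2^2e^{-49z^2/24}=e^{-\Omega(z^2)}.$$
Given the $\xi_i$ of type 1, the expected number of frequent mixed pairs is
$$T=\sum_{i=1}^{n_1}d(\xi_i),\qquad d(x)=n_2\,\bar\Phi\big((3z-x)/\sqrt2\big).$$

Two mixed pairs sharing an item are both frequent with probability at most $e^{-9z^2/4}$, since the sum of their statistics has variance $8$ and must reach $6z$. Apply Theorem 1 conditionally, with two pairs being neighbors when they share their type 2 item. The expected error is at most $2n_1^2n_2e^{-9z^2/4}$. Hence
$$d_{TV}(Q,\mathrm{Po}(T))=e^{-\Omega(z^2)},\qquad\lambda=\mathbf ET+o(1)\sim\lambda_0, \tag{14}$$
where $\mathrm{Po}(T)$ is the mixed Poisson law. By (1), $N=\Theta(n_1/\lambda^2)$. The usual asymptotic formula for $\bar\Phi$ gives
$$Y:=d(v)=\Theta\big(\lambda z^{-1}e^{-3(v-z)^2/4}\big). \tag{15}$$

**(a)** Here $\log N\sim z^2/2$ and $Y=\Theta(1/z)$. Also
$$b_2\ge\tfrac12n_1\bar\Phi(3z/2)\,d(3z/2)^2=e^{(1/4+o(1))z^2}=N^{1/2-o(1)}.$$

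Given that a mixed pair is frequent, the sum $\xi_i+\xi_j+\eta_{ij}$ exceeds $3z$ by an amount tending to zero in probability. So $\xi_i-z$ converges conditionally to a centered normal law of variance $2/3$. We split $T$ into three parts.

- The terms with $\xi_i\le v$ have total mean $\theta+o(1)$ and total variance at most $Y\,\mathbf ET=o(1)$.
- The terms with $v<\xi_i\le v+z^{-1/2}$ have total mean $o(1)$.
- With probability $1-o(1)$ there are no other terms, since $n_1\bar\Phi(v+z^{-1/2})\to0$.

Thus $T\to\theta$ in probability, and $Q$ converges in law to $\mathrm{Po}(\theta)$.

For the lower bound, consider the functional $\Pr(W=0)-(\mathbf E2^{-W})^2$ of the law of $W$. It vanishes on Poisson laws and is $3$-Lipschitz in total variation. On $\mathrm{Po}(T)$ it equals $\operatorname{Var}(e^{-T/2})$. By independence and Jensen's inequality,
$$\operatorname{Var}(e^{-T/2})\ge e^{-\mathbf ET}\,n_1\operatorname{Var}(e^{-d(\xi_1)/2}).$$
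Let $x=v+(\log z+K)/z$, with $K$ a large constant. Then $d(x)\sim e^KzY\ge2$ and $n_1\bar\Phi(x)\sim e^{-K}/z$. On the other hand, $d(\xi_1)\le Y=o(1)$ with probability at least $1/2$. So the right side above is $\Omega(1/z)$. Together with (14), this proves (a).

**(b)** We have $\log\lambda/\log N\to4\varepsilon^2/(1+2\varepsilon-7\varepsilon^2)<4\varepsilon^2$. By (15), $Y=\Theta(\lambda^{5/8}/z)\gg\sqrt\lambda$.

Put $\beta_1=1+\varepsilon$ and $\beta_2=1-\varepsilon/2$. The points $z(\xi_i-v)$, $i\le n_1$, have intensity
$$(1+o(1))\,\beta_1e^{-\beta_1x-x^2/(2z^2)},$$
uniformly in $x$. Also $d(v+x/z)/Y\to e^{\beta_2x}$. Since $d$ is log-concave, this ratio is at most $e^{\beta(z)x}$ for all real $x$, where $\beta(z)\to\beta_2$. As $\beta_2<\beta_1<2\beta_2$, dominated convergence gives, for every real $\tau$,
$$n_1\mathbf E\Big[e^{\mathrm i\tau d(\xi_1)/Y}-1-\frac{\mathrm i\tau d(\xi_1)}Y\Big]\to\int_{\mathbb R}\big(e^{\mathrm i\tau e^{\beta_2x}}-1-\mathrm i\tau e^{\beta_2x}\big)\beta_1e^{-\beta_1x}\,dx .$$
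Moreover $n_1(\mathbf Ed(\xi_1)/Y)^2\to0$. Hence $(T-\mathbf ET)/Y$ converges to a centered stable law of index $\kappa=\beta_1/\beta_2\in(1,2)$ with only positive jumps. The same holds for $(Q-\lambda)/Y$, by (14) and because $\mathrm{Po}(T)-T$ has mean zero and variance $\mathbf ET=o(Y^2)$.

Such a law is continuous and gives mass $1-1/\kappa$ to $(0,\infty)$ [14]. Here $1-1/\kappa=3\varepsilon/(2+2\varepsilon)>\varepsilon$. Any $q$ with $\sqrt\lambda\ll q-\lambda\ll Y$ therefore proves (b).

**(c)** Take $\rho=0$ and all $u_i=u$, where $n\bar\Phi(u)=1$. Then $\lambda=\binom n2\bar\Phi(\sqrt2u)=\Theta(u)$ and $\log N\sim u^2/2$.

The number $U$ of indices with $\xi_i\ge u$ converges in law to $\mathrm{Po}(1)$. Since $U=0$ implies $Q=0$, any approximating Poisson laws would have bounded means. But $Q\ge\binom U2$, so for every fixed $j$,
$$\liminf\Pr\Big(Q\ge\tbinom j2\Big)\ge\frac{e^{-1}}{j!}.$$
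For large $j$ this exceeds the corresponding tail of all those Poisson laws. $\square$

## 5 Conclusions

For a general family of dependent events, marginal probabilities cannot rule out clustering. For frequent itemsets of independent items they can. When the mean is bounded and $N$ is large, overlaps between itemsets can lower the Poisson parameter but leave the law approximately Poisson. A lower parameter makes the test of [9] conservative, and the test remains so for all means $\lambda\le N^{o(1)}$.

The error bounds decay slowly, and Theorem 4 shows that this is unavoidable for bounds in terms of $N$ and $\lambda$ alone. Simulation may therefore still give a tighter numerical guarantee for a particular dataset. Like [9], we have treated the frequencies as parameters of the null model. We leave open whether the same results hold when item counts and transaction lengths are fixed exactly.
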